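# On Power-Law Forgetting of the Conditional Chain in Heavy-Tailed State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much the hidden chain of a state space model, conditioned on the least favorable observation record, can remember about its initial state. The model is a scalar random walk observed in additive noise. The state and observation noises have symmetric densities of order $(1+|x|)^{-A}$ and $(1+|x|)^{-B}$, with a derivative bound on the latter that holds for Student's $t$. The filter forgets exponentially fast, uniformly over records, if and only if $B\ge 2A$. For $A<B<2A$ we determine what takes the place of exponential forgetting. Over records with increments at most $R$, the largest mutual information between $X_0$ and $X_i$ given the whole record is of order $i^{-\sigma}\log R+\log(\log R/\log i)$, where $\sigma=\log_2\{A/(2A-B)\}$. This holds for large $R$ and for lags $i$ from 3 up to a small power of $R$. For $B\le A$, the information at every fixed lag is asymptotically at least a fixed fraction of $\log R$.

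**Key words and phrases:** state space model, filter stability, heavy tails, mutual information, smoothing.

## 1 Introduction

Consider a real state process $(X_i,i\ge0)$ and observations $(Y_i,i\ge1)$ given by

$$X_i=a(X_{i-1})+U_i,\qquad Y_i=X_i+V_i,\tag{1.1}$$

where $X_0$, the $U_i$ and the $V_i$ are independent, with densities $p_0$, $p_U$ and $p_V$. Given a record $Y_1^s=y_1^s$, the states $X_0,\dots,X_s$ again form a Markov chain, called the conditional chain, with kernels $F_{1|s},\dots,F_{s|s}$. Its marginals are the smoothing distributions, and the last of them is the filter.

A standard route to filter stability, and to time-uniform error bounds for particle filters, is to show that this chain forgets its starting point whatever the data are:

$$\sup_{y_1^s}\ \delta(F_{s|s}\cdots F_{1|s})\le Ce^{-cs},\tag{1.2}$$

where $\delta$ is the contraction coefficient. For pseudo-mixing state noise (Le Gland and Oudjane (2003)), Douc, Moulines, and Ritov (2009) prove (1.2) under a condition of the form $\int p_V/p_U^2<\infty$. Lei and Bickel (2013) base their convergence theorem for recursive Monte Carlo filters on this result. If $p_U$ and $p_V$ decay like $|x|^{-A}$ and $|x|^{-B}$, the condition reads $B>2A+1$.

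This paper asks what is left of forgetting when the observation noise is lighter than the state noise, but not that much lighter. To measure partial forgetting we use

$$I_i(R)=\sup I(X_0;X_i\mid Y_1^s=y_1^s),\tag{1.3}$$

where $I$ is mutual information. The supremum is over all $p_0$, all $s\ge i$, and all records in the class $\mathcal Y_R$ defined by $|y_j-a(y_{j-1})|\le R$ for $2\le j\le s$.

Our results are sharp for the random walk $a(x)=x$, under the tail conditions of Section 2. Property (1.2) then holds exactly when $B\ge2A$. For $A<B<2A$ we show that (Theorem 4)

$$I_i(R)\asymp \frac{\log R}{i^{\sigma}}+\log\frac{\log R}{\log i},\qquad \sigma=\log_2\frac{A}{2A-B},\tag{1.4}$$

for large $R$ and $3\le i\le R^{c_0}$, with $c_0>0$ a small constant. Thus the information first decays as a power of the lag, and then stays on a long plateau. The exponent $\sigma$ tends to infinity as $B\uparrow2A$ and to zero as $B\downarrow A$. It also gives the height of the plateau, up to an additive constant. The records that attain (1.4) cycle through a Cantor-like set in the digit-reversal order of van der Corput (1935).

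In related work, Douc, Fort, Moulines, and Priouret (2009) and Douc, Gassiat, Landelle, and Moulines (2010) prove forgetting under much weaker tail assumptions, with bounds that depend on the record. Del Moral and Gerber (2026) obtain exponential forgetting for models that include Student noise, on records compatible with the dynamics. For a random walk this amounts to fixing $R$, whereas (1.4) describes the joint dependence on $R$ and the lag. The principle that tail exponents decide which of several conflicting sources a posterior rejects is classical; see O'Hagan and Pericchi (2012). In (1.4) arbitrarily many conflicts, on different scales, interact. To our knowledge, neither the necessity of $B\ge2A$ nor a power law such as (1.4) has been obtained before.

Section 2 gives the assumptions and notation. Section 3 develops upper bounds, which hold for every nonexpansive $a$. Section 4 states the results for the random walk, and Section 5 comments on their scope. The longer proofs are collected in Section 6.

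## 2 Preliminaries on the conditional chain

We write $\langle x\rangle=1+|x|$ and $L=\log R$. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$, and "$R$ large" means $R\ge C$.

### 2.1 Conditions and tail estimates

The following conditions are in force throughout.

**(C1)** $|a(x)-a(x')|\le|x-x'|$ for all $x,x'$.

**(C2)** $p_U$ and $p_V$ are even, with $p_U(x)\asymp\langle x\rangle^{-A}$ and $p_V(x)\asymp\langle x\rangle^{-B}$ for some $A,B>1$.

**(C3)** $p_V$ is continuously differentiable, with $|p_V'(x)|\le Cp_V(x)/\langle x\rangle$.

Student densities with $A-1$ and $B-1$ degrees of freedom satisfy (C2) and (C3). These conditions give

$$p_U(x+v)\le C\langle v\rangle^Ap_U(x),\tag{2.1}$$

$$|\log p_V(x+v)-\log p_V(x)|\le C|v|/|x|\qquad\text{if }|v|\le|x|/2.\tag{2.2}$$

Let $p_U^{*n}$ be the density of $U_1+\dots+U_n$. At any point, the paths having an increment of size at least $w$ contribute at most

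$$Cn\langle w\rangle^{-A}\tag{2.3}$$

to this density. To see this, bound the density of that increment and integrate out the others. Moreover,

$$cn^{-C}p_U\le p_U^{*n}\le Cn^{A+1}p_U.\tag{2.4}$$

The upper bound at $x$ is (2.3) with $w=|x|/n$. The lower bound follows from (2.1), because $|U_1+\dots+U_{n-1}|\le Cn^C$ with probability at least $1/2$.

### 2.2 The backward function and the conditional kernels

Put $q(x,x')=p_U(x'-a(x))$ and $g_j(x)=p_V(y_j-x)$. The *weight* of a set of paths is the integral of $\prod_j q(x_{j-1},x_j)g_j(x_j)$ over that set. The backward function $\beta_{j,s}(x)$ is the total weight of the paths $x_{j+1},\dots,x_s$ issued from $x_j=x$, with $\beta_{s,s}=1$. The conditional chain has transition densities

$$F_{j|s}(x,x')=q(x,x')g_j(x')\beta_{j,s}(x')/\beta_{j-1,s}(x);$$

see Cappé, Moulines, and Rydén (2005, Proposition 3.3.2). Applying (2.1) to the numerator and the denominator gives

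$$F_{j|s}(x,\cdot)\le C\langle x-z\rangle^{2A}F_{j|s}(z,\cdot).\tag{2.5}$$

Let $P_x$ be the law of the conditional chain started at $x$, and let $f_i(x,\cdot)$ be the density of $X_i$ under $P_x$. When convenient we append an unobserved step $X_{s+1}\sim q(X_s,\cdot)$. The contraction coefficient of $F_{i|s}\cdots F_{1|s}$ is $\frac12\sup_{x,z}\int|f_i(x,\cdot)-f_i(z,\cdot)|$.

### 2.3 Two information inequalities

We use two standard facts (Cover and Thomas (2006)). For any density $\nu$,

$$I(X_0;X_i\mid Y_1^s=y_1^s)\le\sup_x\int f_i(x,\cdot)\log\frac{f_i(x,\cdot)}{\nu}.\tag{2.6}$$

Suppose next that an event has probability at least $p$ under the conditional law of $(X_0,X_i)$, and at most $\epsilon\le1$ under the product of its marginals. Then, by data processing,

$$I(X_0;X_i\mid Y_1^s=y_1^s)\ge p\log(1/\epsilon)-\log2.\tag{2.7}$$

Data processing also shows that $I_i(R)$ is nonincreasing in $i$.

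## 3 Forgetting of the conditional chain

The lemmas of this section are proved in Section 6.1.

### 3.1 Returning to the observations

The first lemma is a small sharpening of the argument of Douc, Moulines, and Ritov (2009).

**Lemma 1.** *(a) If $B\ge2A$, then $f_2(x,\cdot)\asymp F_{2|s}(y_1,\cdot)$ for all $x$ and all records.*

*(b) If $B>A$, $R\ge1$ and $y_1^s\in\mathcal Y_R$, then for all $x$, $M>0$ and $2\le j\le s$,*

$$P_x(|X_j-y_j|\ge M)\le CR^AM^{A-B}.$$

*If also $s\ge3$, then $f_3(x,\cdot)\le CR^AF_{3|s}(y_2,\cdot)$.*

When $B<2A$, the chain can reject an observation and stay far away from it. The next lemma shows that, if $B>A$, it cannot stay far from many observations in a row.

**Lemma 2.** *Let $A<B<2A$. There is a constant $C_1$ such that, for large $R$, $y_1^s\in\mathcal Y_R$, $1\le t<s$, and $h\ge C_1\max(t^{-\sigma}L,\log L)$,*

$$\sup_xP_x\big(|X_j-y_j|>e^h\text{ for all }2\le j\le t+1\big)\le1/L.$$

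The idea is to compare a path with one that is diverted through the $n$ observations nearest to it. On the logarithmic scale, the diversion gains $B$ times the sum of these $n$ log-distances. It costs at most $2A$ times the sum of the larger half of them. If no diversion is profitable, the average log-distance must grow by the factor $A/(2A-B)=2^\sigma$ whenever $n$ doubles.

### 3.2 Upper bounds on the information

Let $A<B<2A$, let $R$ be large, and let $i\ge3$. Apply Lemma 2 with $t=\min(i-2,\lceil L^{1/\sigma}\rceil)$ and the smallest admissible $h$. Write $f_i(x,\cdot)=f'+f''$, where $f''$ is the contribution of the event in that lemma.

Use (2.5) at the first time $j\ge2$ with $|X_j-y_j|\le e^h$. This gives $f'\le Cte^{2Ah}\nu'$, where $\nu'$ is the average over $2\le j\le t+1$ of the density of $X_i$ given $X_j=y_j$. Lemma 1(b) gives $f''\le CR^A\nu''$ for a density $\nu''$ not depending on $x$, and $\int f''\le1/L$. By the log-sum inequality and (2.6) with $\nu=(\nu'+\nu'')/2$,

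$$I_i(R)\le\log2+\log(Cte^{2Ah})+L^{-1}\log(CR^A)\le C(i^{-\sigma}L+\log L).\tag{3.1}$$

At longer lags we can do better. Two copies of the chain that approach the same observation can be coupled, and a window of length $t$ contains only $t$ observations. This limits the number of copies that can remain distinct.

**Lemma 3.** *Let $A<B<2A$. There is a constant $C_0\ge1/\sigma$ with the following property. For large $R$, $L^{C_0}\le i\le R$, $s\ge i$ and $y_1^s\in\mathcal Y_R$, there is a density $\nu$ such that*

$$f_i(x,\cdot)\le C(L/\log i)^{1/\sigma}\,\nu\qquad\text{for all }x.$$

## 4 Random walk model

For the random walk, both bounds of Section 3.2 are attained. The following theorem is proved in Section 6.2.

**Theorem 4.** *Consider Model (1.1) with $a(x)=x$, and assume (C2) and (C3).*

*(a) If $B\ge2A$, then (1.2) holds, and $I_i(R)\le Ce^{-ci}$ for all $R$ and $i\ge2$.*

*(b) If $A<B<2A$, put $\sigma=\log_2\{A/(2A-B)\}$. There are constants $c_0,C_0>0$ such that, for large $R$,*

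$$I_i(R)\asymp i^{-\sigma}\log R+\log\frac{\log R}{\log i},\qquad 3\le i\le R^{c_0},\tag{4.1}$$

$$\Big|I_i(R)-\frac1\sigma\log\frac{\log R}{\log i}\Big|\le C,\qquad(\log R)^{C_0}\le i\le R.\tag{4.2}$$

*(c) If $B\le A$, then $\liminf_{R\to\infty}I_i(R)/\log R\ge c$ for every $i\ge1$, with $c>0$ independent of $i$.*

*Part (a) and the upper bounds on $I_i(R)$ in (b) hold for every $a$ satisfying (C1).*

In (1.3) the record may extend beyond time $i$. The threshold $B=2A$ is also sharp for the filter, where it does not. We prove this in Section 6.3.

**Proposition 5.** *Under the assumptions of Theorem 4, if $B<2A$ there is $c>0$ such that*

$$\sup_{y_1^s}\delta(F_{s|s}\cdots F_{1|s})\ge c\qquad\text{for every even }s\ge6.$$

*Hence (1.2) holds if and only if $B\ge2A$.*

**Example 6.** Let $U_1$ be Cauchy, so that $A=2$, and let $V_1$ be Student with $d$ degrees of freedom. The condition $\int p_V/p_U^2<\infty$ requires $d>4$, while (1.2) holds exactly for $d\ge3$. For $d=2$ we have $\sigma=1$, and the information initially decays like $(\log R)/i$. For $d=1$, part (c) applies.

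**Example 7.** Let $U_1$ be Student with three degrees of freedom. Observation noise with four, five or six degrees of freedom gives $\sigma=\log_2(4/3)$, $1$ or $2$, respectively. From seven onward, forgetting is uniformly exponential.

## 5 Final remarks

The plateau has a Monte Carlo meaning. Suppose we want one proposal density, allowed to depend on the record, from which the smoothing distribution of $X_i$ can be sampled by rejection under every prior. In the setting of (4.2), Lemma 3 supplies a proposal that needs $O((\log R/\log i)^{1/\sigma})$ trials on average. By (2.6) and (4.2), no proposal achieves a smaller order on the worst record. This is an existence statement, and we do not address the cost of computing the proposal.

Our lower bounds concern least favorable records, which are the ones that (1.2) has to cover. They do not imply slow forgetting on data generated by the model. They are proved only for the random walk, and we do not know whether the same profile holds for contracting or expanding $a$. For $B\le A$ we have only a lower bound at fixed lags; the full profile, especially at $B=A$, remains open.

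## 6 Proofs

When $A<B<2A$ we write $\rho=2^\sigma=A/(2A-B)>1$.

### 6.1 Proofs of Section 3

*Proof of Lemma 1.* By (2.1) and (2.4),

$$g_j(z)q(z,x')\le C\langle z-y_j\rangle^{A-B}q(y_j,x'),\qquad\int q(x,z)\langle z-y_j\rangle^{-A}dz\le Cq(x,y_j).\tag{6.1}$$

If $B\ge2A$, it follows that

$$\int q(x,z)g_1(z)q(z,x')\,dz\asymp q(x,y_1)q(y_1,x'),$$

the lower bound coming from $|z-y_1|\le1$. Multiplying by $g_2(x')\beta_{2,s}(x')$ and normalizing proves (a).

For (b), put

$$\Psi_M(x,x')=\iint_{|z'-y_j|\ge M}q(x,z)g_{j-1}(z)q(z,z')g_j(z')q(z',x')\,dz\,dz'.$$

Apply the first inequality of (6.1) at $z'$, integrate out $z'$, and then apply the second. For a lower bound, restrict to $|z-y_{j-1}|\le1$ and $|z'-y_j|\le1$. We obtain

$$\Psi_M\le C\langle M\rangle^{A-B}q(x,y_{j-1})q(y_j,x'),\qquad\Psi_0\ge cR^{-A}q(x,y_{j-1})q(y_j,x').$$

The ratio $\Psi_M/\Psi_0$ is the probability that $|X_j-y_j|\ge M$ given $X_{j-2}=x$ and $X_{j+1}=x'$. This proves the first claim. The second follows by taking $j=2$, since $f_3(x,\cdot)$ is proportional to $\Psi_0(x,\cdot)g_3\beta_{3,s}$. □

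*Proof of Lemma 2.* By shortening the window and adjusting $C_1$, we may assume $t=2^k-1\le L^{1/\sigma}$. For $2\le j\le t+1$ let

$$\phi_j=\lceil\log\langle X_j-y_j\rangle\rceil.$$

By Lemma 1(b), there is a constant $C_2$ such that $\max_j\phi_j>C_2L$ has probability at most $Ct/R\le1/(2L)$. It remains to consider paths with $h\le\phi_j\le C_2L$ throughout the window.

*Step 1: choosing the diversion.* Let $S_l$ be the sum of the $2^l-1$ smallest $\phi_j$, and put $m_l=2^{-l}S_l$. Call $l\in\{2,\dots,k\}$ *profitable* if

$$\rho m_{l-1}-m_l\ge(\rho-1)h/4.$$

If no $l$ is profitable, then $m_l-h/4\ge\rho(m_{l-1}-h/4)$ for all $l$. Since $m_1\ge h/2$, this gives

$$C_2L\ge m_k\ge\rho^{k-1}h/4\ge t^\sigma h/(4\rho),$$

which is impossible for large $C_1$.

Let $l$ be the largest profitable index, and put $n=2^l-1$. Let $J=\{j_1<\dots<j_n\}$ be the times of the $n$ smallest $\phi_j$, with ties broken by time, and let $\phi^*=\max_{j\in J}\phi_j$. We claim that

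$$\#\{j:\phi_j\le\phi^*+\log t+3\}\le Cn.\tag{6.2}$$

Fix an integer $l_0$ with $\rho(1-2^{1-l_0})\ge(1+\rho)/2$, and put $l'=l+l_0$. If the count in (6.2) were at least $2^{l'}$, we would have $l'\le k$ and

$$m_{l'}\le\phi^*+\log t+3,\qquad m_{l'-1}\ge(1-2^{1-l_0})\phi^*.$$

Then $\rho m_{l'-1}-m_{l'}\ge(\rho-1)h/2-\log t-3$. For large $C_1$ this makes $l'$ profitable, a contradiction. This proves (6.2).

*Step 2: comparing weights.* Let $\mathcal E$ be the event that Step 1 produces a given set $J$ and given values $(\phi_j)_{j\in J}$. Condition on $X_j$ for $j\notin[j_1,j_n]$, and on $X_j-a(X_{j-1})$ for $j\in[j_1,j_n]\setminus J$. The remaining coordinates are $r_m=X_{j_m}-y_{j_m}$, $1\le m\le n$. This change of variables preserves Lebesgue measure.

For $j_m\le j<j_{m+1}$, the state $X_j$ is a 1-Lipschitz function of $r_m$. Hence the conditional density of $r$ is proportional to

$$G(r)\prod_{m=1}^np_V(r_m)\prod_{m=1}^{n+1}p_U\big(d_m+r_m-\chi_m(r_{m-1})\big).\tag{6.3}$$

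Here $r_0=r_{n+1}=0$, the numbers $d_m$ and functions $\chi_m$ are fixed by the conditioning, and $|\chi_m(r)|\le|r|$. The factor $G(r)$ is the product of $g_j(X_j)$ over $j\in[j_1,j_n]\setminus J$.

Take $r\in\mathcal E$ and replace it by $w\in[-1,1]^n$. Each state moves by at most $e^{\phi^*}$. For $j\notin J$ we had $\langle X_j-y_j\rangle\ge e^{\phi^*-1}$, so each factor of $G$ decreases by at most a constant factor. If $j$ is not counted in (6.2), it decreases by at most the factor $e^{C/t}$, by (2.2). Thus $G(r)\le C^nG(w)$.

Consequently, the integral of (6.3) over $[-1,1]^n$ is at least $c^n\sup_{\mathcal E}G\cdot\prod_mp_U(d_m)$. The conditional probability of $\mathcal E$ is therefore at most

$$C^ne^{-BS_l}\int_{\mathcal E}\prod_{m=1}^{n+1}\frac{p_U(d_m+r_m-\chi_m(r_{m-1}))}{p_U(d_m)}\,dr.\tag{6.4}$$

For $D\ge1$ and every $d$,

$$\sup_{|v|\le2D}p_U(d+v)+\int_{|v|\le2D}p_U(d+v)\,dv\le CD^Ap_U(d).$$

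Indeed, the left side is at most $C$ if $|d|\le4D$, and at most $CDp_U(d)$ otherwise. Use the supremum bound on the last factor of (6.4), and then integrate $r_n,\dots,r_1$ in turn. For the $m$th factor we can take $\log D=\max(\phi_{j_{m-1}},\phi_{j_m})$, omitting the undefined term when $m=1$ or $m=n+1$.

Each $j\in J$ supplies at most two of these $2^l$ maxima. Their sum is thus at most twice the sum of the $2^{l-1}$ largest values on $J$, which is $2(S_l-S_{l-1})$. Since $l$ is profitable,

$$P_x(\mathcal E)\le C^ne^{2A(S_l-S_{l-1})-BS_l}=C^ne^{-(2A-B)2^l(\rho m_{l-1}-m_l)}\le C^ne^{-cnh}.$$

For each $n$ there are at most $(C_2tL)^n$ events $\mathcal E$. Finally, $\sum_{n\ge1}(CtLe^{-ch})^n\le1/(2L)$ if $C_1$ is large. □

*Proof of Lemma 3.* We couple many copies of the chain at once, in the manner of Murdoch and Green (1998). Put

$$h=\frac{\log i}{8A},\qquad t=\lceil(C_1L/h)^{1/\sigma}\rceil.$$

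For large $C_0$, Lemma 2 applies and $\max(t+2,L)\le i^{1/4}$. By (2.5), with $\epsilon=ci^{-1/4}<1$,

$$F_{j+1|s}(z,\cdot)\ge\epsilon F_{j+1|s}(y_j,\cdot)\qquad\text{if }|z-y_j|\le e^h.$$

Take $n=\lceil CR^A\rceil$ such that $f_3(x,\cdot)\le nF_{3|s}(y_2,\cdot)$ for all $x$. Start $n$ chains at time 3 from independent draws of $F_{3|s}(y_2,\cdot)$. At time $j$, toss one coin with success probability $\epsilon$. On success, all chains within $e^h$ of $y_j$ move to a common draw from $F_{j+1|s}(y_j,\cdot)$. On failure, they use their residual kernels. The other chains use $F_{j+1|s}$, and chains that have met move together. Each chain then has the correct transition law.

Let $N_j$ be the number of occupied points at time $j$, and let $O_j$ be the number of these within $e^h$ of $y_j$. Then $N_j$ is nonincreasing, and

$$EN_j-EN_{j+1}\ge\epsilon(EO_j-1).$$

Consider a block from time $j$ to time $j'=j+t+2$. Every point occupied at $j'$ descends either from a point counted in one of $O_{j+2},\dots,O_{j+t+1}$, or from a point at time $j$ whose chain avoided all these neighborhoods. Lemma 2, applied to the shifted record, gives

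$$EN_{j'}\le\tfrac12EN_j+\sum_{m=j+2}^{j+t+1}EO_m\le\tfrac12EN_j+t+\epsilon^{-1}(EN_j-EN_{j'}).$$

Equivalently,

$$EN_{j'}-2t\le\frac{1+\epsilon/2}{1+\epsilon}\,(EN_j-2t).$$

There are at least $ci^{3/4}$ blocks before time $i$. Since $i^{1/2}\ge L^2$, we get $EN_i\le2t+ne^{-c\sqrt i}\le2t+1$.

Now fix $x$, and apply rejection sampling for $f_3(x,\cdot)$ to the $n$ initial draws. With probability $1-(1-1/n)^n\ge1/2$ some draw is accepted. Given this, the chain from the first accepted draw has density $f_i(x,\cdot)$ at time $i$. Hence $f_i(x,\cdot)/2$ is bounded by the intensity of the set of points occupied at time $i$. That intensity does not depend on $x$, and its total mass is $EN_i\le C(L/\log i)^{1/\sigma}$. □

### 6.2 Proof of Theorem 4

The proof has three parts: the upper bounds, the construction of a hierarchical record, and the lower bounds.

**Part I: upper bounds.** Let $B\ge2A$. By Lemma 1(a), applied to shifted records, every two-step kernel lies between $c\nu$ and $C\nu$ for some density $\nu$. This gives (1.2). It also shows that the laws at time $i-2$ from any two starting points are within $Ce^{-ci}$ in total variation. Applying the two-sided bound to the last two steps gives

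$$f_i(x,\cdot)\le(1+Ce^{-ci})f_i(0,\cdot).$$

Part (a) follows from (2.6).

The upper bound in (4.2) follows from Lemma 3 and (2.6). If $c_0\le1/e$, it implies the upper bound in (4.1) for $i\ge L^{C_0}$. For $3\le i<L^{C_0}$ use (3.1), noting that $\log(L/\log i)\asymp\log L$ in this range.

**Part II: a hierarchical record.** From now on $a(x)=x$.

**Lemma 8.** *Let $A<B<2A$. There are constants $K_0$ and $C_3\ge1$ with the following property. Let $2\le N\le K$ be powers of two, with $K\ge K_0$. Then there are $s\ge K$, $W\ge K$, and a record $y_1^s$ of period $N$ with*

$$0\le y_j\le\exp(C_3N^\sigma\log K),$$

*such that the intervals $T_u=[y_u-W,y_u+W]$, $1\le u\le N$, are disjoint, and:*

*(a) for each $u$, some prior density supported in $T_u$ gives $P(X_0,\dots,X_K\in T_u\mid y_1^s)\ge1-1/K$;*

*(b) $\prod_{j=1}^{N-1}g_j(x_j)$ varies by a factor of at most 2 over the set $\max_j|x_j-y_N|\le2W$.*

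*Proof.* Write $N=2^k$, $\theta=K^{-4}$ and $\Gamma=K^\gamma$. We take the constant $\gamma$ large, and then $K_0$ large.

*Step 1: the record.* Let $\mathcal Q$ be the symmetric Hilbert–Schmidt operator on $L^2(\mathbb R)$ with kernel

$$\sqrt{p_V(x)}\,p_U^{*N}(x'-x)\sqrt{p_V(x')},$$

and let $\lambda_0$ be its operator norm. We have $\lambda_0\le\sup p_U$. Testing on $\sqrt{p_V}$ and using (2.4) gives $\lambda_0\ge cN^{-C}$. For $1\le l\le k$ define

$$D_l=(\Gamma/\lambda_{l-1})^{1/(2A-B)},\qquad\lambda_l=\sqrt{\lambda_{l-1}\,p_V(D_l)}.$$

Then $D_1\ge c\Gamma^{1/A}$, and by induction

$$\lambda_l\asymp\Gamma^{1/2}D_l^{-A},\qquad D_{l+1}\asymp\Gamma^{1/(4A-2B)}D_l^{\rho},\tag{6.5}$$

with constants independent of $\gamma$. For large $\gamma$, it follows that $D_1+\dots+D_{l-1}\le\theta D_l/2$ and $W:=\theta D_1\ge K$.

Define sequences indexed by $\mathbb Z$ through

$$y^0_j=0,\qquad y^l_{2j}=y^{l-1}_j,\qquad y^l_{2j+1}=D_l+y^{l-1}_j.$$

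The record is $y=y^k$. In each period it visits every subset sum of $D_1,\dots,D_k$ once, and the intervals $T_u$ are disjoint. We have $\log D_1\le C\log K$ and $\log D_{l+1}\le\rho\log D_l+C\log K$. Since $\rho^k=N^\sigma$, the stated bound on $y_j$ follows.

*Step 2: an upper bound on the total weight.* Let $Z_n^l$ be the supremum, over all blocks $v_1,\dots,v_n$ of consecutive terms of $y^l$, of

$$\int\prod_{j=1}^np_V(x_j-v_j)\prod_{j=2}^np_U^{*2^{k-l}}(x_j-x_{j-1})\,dx_1\cdots dx_n.$$

We prove by induction on $l$ that

$$Z_n^l\le5^l\Lambda_l^{n-1}\quad\text{for all }n\ge1,\qquad\text{where }\lambda_l\le\Lambda_l\le e^{C\theta}\lambda_l.\tag{6.6}$$

For $l=0$, the integral is the inner product of $\sqrt{p_V}$ and $\mathcal Q^{n-1}\sqrt{p_V}$, so we can take $\Lambda_0=\lambda_0$.

Let $l\ge1$ and $D=D_l$. Each $v_j$ is within $\theta D/2$ of a center $e_j$, and the centers alternate between $0$ and $D$. Call $j$ a *hit* if $|x_j-e_j|\le\theta D$. At other times the likelihood is at most $\eta=C(\theta D)^{-B}$. By (6.5) and $B>A$,

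$$\eta/\lambda_l\le C\theta^{-B}\Gamma^{-1/2}\le1/2.$$

Call successive hits $j<j'$ *linked* if $|x_m-e_j|\le2\theta D$ for all $j\le m\le j'$. This forces $e_{j'}=e_j$. A *run* is the time interval spanned by a maximal sequence of linked hits, possibly a single hit. A path with at least one hit consists of an initial stretch, runs separated by gaps, and a final stretch. Put

$$\Lambda=\big(e^{C\theta}p_V(D)\Lambda_{l-1}\big)^{1/2}\ge\lambda_l.$$

We bound the three kinds of pieces separately.

1. Consider a run of $2m$ steps. At its $m$ times with the opposite center, the likelihood is at most $e^{C\theta}p_V(D)$, by (2.2). Integrating out these states leaves a translate of a level $l-1$ integral. So the run contributes at most $(e^{C\theta}p_V(D))^mZ_{m+1}^{l-1}\le5^{l-1}\Lambda^{2m}$.

2. In a gap of $m$ steps, the path moves more than $\theta D$ from the position where the gap starts. One of the at most $mN$ underlying increments therefore exceeds $\theta D/(mN)$. By (2.3), uniformly in its endpoints, the gap contributes at most $b_m=C(mN)^{A+1}(\theta D)^{-A}\eta^{m-1}$.

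3. An initial or final stretch of $m$ steps contributes at most $\eta^m\le(\Lambda/2)^m$.

Paths with no hit contribute at most $\eta^{n-1}$. By (6.5) and $5^k\le K^3$,

$$\epsilon:=5^{l-1}\sum_{m\ge1}b_m\Lambda^{-m}\le CK^{A+4}\theta^{-A}\Gamma^{-1/2}\le\theta.$$

The decomposition is determined by the lengths of the two end stretches and by the starting times and lengths of the gaps. Summing over these choices, with $r$ the number of gaps,

$$Z_n^l\le\Lambda^{n-1}\Big(1+4\cdot5^{l-1}\sum_r\binom{n-1}r\epsilon^r\Big)\le5^l\big((1+\theta)\Lambda\big)^{n-1}.$$

Take $\Lambda_l=(1+\theta)\Lambda$. Then $\log(\Lambda_l/\lambda_l)\le\frac12\log(\Lambda_{l-1}/\lambda_{l-1})+C\theta$, which proves (6.6) with a constant independent of $l$. In particular, for every $s$,

$$\sup_x\beta_{0,s}(x)\le C5^k(e^{C\theta}\lambda_k)^{s-1}.\tag{6.7}$$

*Step 3: a lower bound on the weight of staying in $T_u$.* Define $\mathcal Q_W$ like $\mathcal Q$, but with the walk confined to $[-W,W]$ at all $N+1$ times. The two transition densities differ by at most $CN^{A+1}W^{-A}$ when $|x|\le W/2$, by (2.3), and by at most $C$ otherwise. The Hilbert–Schmidt bound gives

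$$\|\mathcal Q-\mathcal Q_W\|\le CN^{A+1}W^{-A}+CW^{-(B-1)/2}\le\theta\lambda_0.$$

The operator $\mathcal Q_W$ is compact and symmetric, with a nonnegative kernel. It therefore has an eigenfunction $\varphi\ge0$ with eigenvalue $\|\mathcal Q_W\|\ge(1-\theta)\lambda_0$.

Translate $\sqrt{p_V}\varphi$ by $y_u$, propagate it for $N-u$ steps of the walk killed outside $T_u$, and normalize. Call the resulting density $\mu_u$. One period of the killed walk, weighted only by $g_u$ at time $u$, maps $\mu_u$ to $\|\mathcal Q_W\|\mu_u$.

Among the other $N-1$ observations in a period, exactly $2^{l-1}$ are at distance $D_l(1+O(\theta))$ from every point within $2W$ of $y_u$. By (2.2), the product of their likelihoods is within a factor $e^{CN\theta}$ of

$$\prod_{l=1}^kp_V(D_l)^{2^{l-1}}=\lambda_k^N/\lambda_0.$$

This proves (b). It also shows that one period of the killed walk, weighted by all the likelihoods, maps $\mu_u$ to at least $(e^{-C\theta}\lambda_k)^N\mu_u$.

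*Step 4: choosing $s$.* Put $\zeta_n(u)=\int\mu_u\beta_{0,nK}$, so that $\zeta_0(u)=1$. Let $\pi_n(u)$ be the probability in (a) for the prior $\mu_u$ and $s=(n+1)K$. By periodicity and Step 3,

$$\pi_n(u)\ge(e^{-C\theta}\lambda_k)^K\,\zeta_n(u)/\zeta_{n+1}(u).$$

Multiply over $u$ and over $0\le n<m$. The ratios telescope, and (6.7) gives

$$\liminf_{m\to\infty}\Big(\prod_{n<m}\prod_{u=1}^N\pi_n(u)\Big)^{1/m}\ge e^{-CKN\theta}>1-1/K.$$

Hence $\prod_u\pi_n(u)\ge1-1/K$ for some $n$. Each factor is at most one, so (a) holds for all $u$ with this $n$. □

**Part III: lower bounds.** The next lemma shows that a chain which rejects a stretch of observations retains information about its position inside an interval.

**Lemma 9.** *There is a constant $C_4$ with the following property. Let $2\le2i\le N\le s$, $C_4N^{C_4}\le M\le W/2$, and $x^*\in T=[z-W,z+W]$. Suppose that $\prod_{j=1}^{N-1}g_j(x_j)$ varies by a factor of at most 2 over $\max_j|x_j-z|\le2W$, and that*

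$$P_x(X_1,\dots,X_N\in T)\ge1/2\qquad\text{whenever }|x-x^*|\le M.$$

*Then some prior gives $I(X_0;X_i\mid Y_1^s=y_1^s)\ge\frac1{20}\log M-\log2$.*

*Proof.* Fix such an $x$, and consider the $N$-step random walk bridge from $x$ to $x'\in T$, without observations. Its largest increment has size at least $|x'-x|/N$. By (2.4), the probability that two increments exceed $M^{1/4}$ in size is at most

$$\frac{CN^{A+2}p_U(x'-x)\,P(|U_1|>M^{1/4})}{p_U^{*N}(x'-x)}\le CN^CM^{-(A-1)/4}\le\frac1{10}.$$

The increments are exchangeable, so the largest occurs after time $i$ with probability at least $1/2$. We may assume $NM^{1/4}\le M^{1/2}$. Then, with probability at least $2/5$, the bridge has $|X_i-x|\le M^{1/2}$ and always lies within $M^{1/2}$ of $x$ or $x'$. In particular, it then stays within $2W$ of $z$.

The likelihoods before time $N$ distort the weights of such paths, relative to paths in $T$, by a factor of at most 2. The remaining weight $g_N(x')\beta_{N,s}(x')$ is common to all paths through $x'$. Integrating over $x'\in T$,

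$$P_x(|X_i-x|\le M^{1/2})\ge\tfrac12\cdot\tfrac25\,P_x(X_1,\dots,X_N\in T)\ge\tfrac1{10}.$$

Choose $p_0\propto1/\beta_{0,s}$ on $[x^*-M,x^*+M]$, so that $X_0$ is conditionally uniform on this interval. The event $|X_i-X_0|\le M^{1/2}$ has probability at most $M^{-1/2}$ under the product of the marginals. Now apply (2.7). □

*The lower bound in (4.2).* Let $K$ be the least power of two with $K\ge i$. Let $N$ be the largest power of two with $C_3N^\sigma\log K\le L$. If there is no such $N\ge2$, then $L/\log i\le C$ and there is nothing to prove. Otherwise $N\le L^{1/\sigma}\le K$, and the record of Lemma 8 belongs to $\mathcal Y_R$.

Mix the $N$ priors of that lemma so that their posterior weights are equal. Apply (2.7) to the event that $X_0$ and $X_i$ lie in the same $T_u$. This gives

$$I_i(R)\ge(1-1/K)\log N-\log2\ge\sigma^{-1}\log(L/\log i)-C.$$

*The lower bound in (4.1).* For small $c_0$, (4.2) and monotonicity in $i$ give $I_i(R)\ge c\log(L/\log i)$ on the whole range $3\le i\le R^{c_0}$. This settles the case $i\ge L^{C_0}$, where $i^{-\sigma}L\le1$. For smaller $i$ it gives $I_i(R)\ge c\log L$. It therefore suffices to prove $I_i(R)\ge ci^{-\sigma}L$ when $i^{-\sigma}L\ge C_5\log L$, for a large constant $C_5$.

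Let $N$ be the least power of two with $N\ge2i$. Let $K$ be the largest power of two with $C_3N^\sigma\log K\le L$, and put $M=K^{1/(4A)}$. Then $\log K\asymp i^{-\sigma}L$ and $N\le4L^{1/\sigma}$. For large $C_5$, the size requirements of Lemmas 8 and 9 are met.

By Lemma 8(a), there is $x^*\in T_N$ from which the conditional chain leaves $T_N$ during times $1,\dots,N$ with probability at most $1/K$. By (2.5), the same event has probability at most $CM^{2A}/K\le1/2$ from every $x$ with $|x-x^*|\le M$. Lemma 8(b) and Lemma 9 now give $I_i(R)\ge c\log K\ge ci^{-\sigma}L$. This proves (b).

*Part (c).* Let $B\le A$ and fix $i$. In this argument $c$ and $C$ may depend on $i$. Take $s=N=2i$ and $D=R/N$, and set

$$y_j=jD\quad(1\le j<N),\qquad y_N=0.$$

Let $W$ be a small enough fixed multiple of $D$ that the likelihood condition of Lemma 9 holds with $z=0$. Put $\kappa=\min(B,A-1)$ and $M=D^{\kappa/(2A)}$. For $|x|\le M$, paths in $[-1,1]$ give

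$$\beta_{0,s}(x)\ge cM^{-A}D^{-(N-1)B}.$$

Call $j$ a hit if $|x_j-y_j|\le D/4$. At other times the likelihood is at most $CD^{-B}$. A hit before time $N$ is at distance at least $D/2$ from the previous hit, or from $x$ if there is none. By (2.4) it is reached with density at most $CD^{-A}\le CD^{-B}$, and its likelihood integrates to at most one. The same applies to a hit at time $N$ if there was an earlier hit. Thus the paths with a hit before time $N$ have weight at most $CD^{-NB}$.

The remaining paths that leave $[-W,W]$ have weight at most $CD^{-(N-1)B}D^{1-A}$. So the probability of leaving $[-W,W]$ is at most $CM^AD^{-\kappa}$, which tends to zero. Lemma 9, with $x^*=0$, gives

$$\liminf_{R\to\infty}I_i(R)/\log R\ge\kappa/(40A),$$

a bound independent of $i$. □

### 6.3 Proof of Proposition 5

Recall that $f_s(x,\cdot)$ is the filter started from the point $x$.

**Case $B<A$.** Take $y_j=jD$ for $1\le j\le s$, and let $D\to\infty$. By the count used for Theorem 4(c), the paths with a hit have weight $O(D^{-A-(s-1)B})=o(D^{-sB})$. On the other paths, $\prod_jg_j(x_j)/p_V(jD)$ is bounded and tends to one pointwise. Hence $f_s(x,\cdot)\to p_U^{*s}(\cdot-x)$ in $L^1$ for each $x$. Taking distant starting points shows that the supremum of the contraction coefficient is one.

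**Case $A\le B<2A$.** We first show that an isolated outlier is ignored. Fix $m\ge1$ and $v\in\mathbb R$. Suppose the densities $\varphi_D$ are bounded by a fixed multiple of $p_U$ and converge in $L^1$ to $\varphi$ as $D\to\infty$. Then

$$\frac{p_V(\cdot-v)}{p_V(D)}\ \Big(p_U^{*m}*\big[p_V(\cdot-D)\varphi_D\big]\Big)\ \longrightarrow\ p_V(\cdot-v)\,(p_U^{*m}*\varphi)\quad\text{in }L^1,\tag{6.8}$$

and the left side is bounded by a fixed multiple of $p_U$.

To see this, split the convolution integral. On $|z-D|\ge D/2$, the ratio $p_V(z-D)/p_V(D)$ is bounded and tends to one. The region $|z-D|<D/2$ contributes at $x$ at most a constant times $D^{B-A}p_V(x)p_U(x-D)$. This function is $O(p_U(x))$, and its integral is $O(D^{B-2A})\to0$.

Now take $y_j=D$ for odd $j$, $y_{s-2}=w$, and $y_j=0$ for the other even $j$. We let $D\to\infty$ and then $w\to\infty$, and compare the filters started from $0$ and from $D$. Let $n$ be a large integer, to be chosen independently of $s$.

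*Starting from $0$.* Repeated use of (6.8) with $m=1$ removes the odd observations. One more use, with $m=2$, removes $y_{s-2}$. The limiting filter is $p^*\propto p_V\varphi^*$ with $\varphi^*=p_U^{*4}*\pi$, where $\pi$ is a filter whose last observation is $0$. Since $B\ge A$,

$$\int_{-1}^1p_U(z-x)p_V(z)\,dz\ge cp_U(x)\ge c\int p_U(z-x)p_V(z)\,dz\qquad\text{for all }x.$$

Hence $\pi([-1,1])\ge c$, and $\varphi^*\ge c$ on $[-1,1]$. Some unit interval $H\subset[0,n]$ has $\int_H\varphi^*\le1/n$. With constants independent of $s$ and $n$, we obtain

$$p^*([-1,1])\ge c,\qquad p^*(H)\le\frac Cn\int_Hp_V.\tag{6.9}$$

*Starting from $D$.* In this paragraph the constants $c',C'$ may depend on $s$ and $n$, but not on $D$ or $w$. Apply (6.8) after the reflection $x\mapsto D-x$. It shows that the predictive density $\varphi$ of $X_{s-2}$ is at most $C'p_U(\cdot-D)$. In particular, $\varphi$ gives mass at least $1/2$ to a neighborhood of $D$ of bounded length.

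For $D\ge4w$, the last three steps therefore have total weight at least $c'D^{-A-B}$, from paths that stay near $D$ and jump to $0$ at time $s$. The paths with $|x_{s-1}|\le2n$ have weight at most

$$C'D^{-B}\int\varphi(z)p_U(z-w)p_U(z)\,dz\le C'D^{-B}\big(D^{-A}w^{-A}+D^{-2A}\big).$$

Thus $P_D(|X_{s-1}|\le2n)\to0$.

Given $X_{s-1}=x$ with $|x|>2n$, the density of $X_s$ is proportional to $p_U(\cdot-x)p_V$. Its first factor varies on $[-n,n]$ by at most a factor depending only on the model. So the filter $p=f_s(D,\cdot)$ satisfies

$$p(H)\ge c\,\big(p([-1,1])-o(1)\big)\int_Hp_V.\tag{6.10}$$

*Comparison.* Put $\Delta=\int|p-p^*|$. By (6.9) and (6.10),

$$\Delta\ge\big(c-C\Delta-C/n-o(1)\big)\int_Hp_V.$$

Fix $n$ so that $C/n\le c/2$. Since $\int_Hp_V\ge cn^{-B}$, the distance $\Delta$ is bounded below, in the limit, by a positive constant independent of $s$. The last assertion of the proposition now follows from Theorem 4(a). □

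## References

Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

Douc, R., Fort, G., Moulines, E., and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* **119**, 1235–1256.

Douc, R., Gassiat, E., Landelle, B., and Moulines, E. (2010). Forgetting of the initial distribution for nonergodic hidden Markov chains. *Ann. Appl. Probab.* **20**, 1638–1662.

Douc, R., Moulines, E., and Ritov, Y. (2009). Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. *Electron. J. Probab.* **14**, 27–49.

Le Gland, F. and Oudjane, N. (2003). A robustification approach to stability and to uniform particle approximation of nonlinear filters: the example of pseudo-mixing signals. *Stochastic Process. Appl.* **106**, 279–316.

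Lei, J. and Bickel, P. (2013). On convergence of recursive Monte Carlo filters in non-compact state spaces. *Statist. Sinica* **23**, 429–450.

Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* **25**, 483–502.

O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Braz. J. Probab. Stat.* **26**, 372–401.

van der Corput, J. G. (1935). Verteilungsfunktionen I. *Proc. Akad. Wet. Amsterdam* **38**, 813–821.
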